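# THE OPTIMAL CONVERGENCE FACTOR OF PRECONDITIONED LINEARIZED BREGMAN ALGORITHMS FOR GAUSSIAN SPARSE RECOVERY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sun, Zhang and Cheng proved that orthonormalizing the rows of the sensing matrix optimizes a bound on the speed of the linearized Bregman algorithm. We determine the best actual speed, as $n\to\infty$, for Gaussian matrices of rank about $\delta n$ and random signals with about $pn$ nonzero entries. We assume a standard recovery condition, and that these entries are bounded and bounded away from zero. The optimal convergence factor is $\rho=\sqrt{p(1-\delta)/(\delta(1-p))}$. An algorithm with orthonormal rows and scalar coefficients, started at zero, attains every factor above $\rho$. No preconditioners chosen independently of the signal give a local factor below $\rho$, even if they are nonsymmetric, arbitrarily large and different at every step. The lower bound also holds from the zero start when the preconditioners are bounded and the nonzero entries have a regular density. For deterministic matrices with flat row space, row orthonormalization asymptotically minimizes the local mean-square error after each fixed number of steps.

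**Key words:** *linearized Bregman iteration, preconditioning, convergence factor, sparse recovery, lower bounds*

**Mathematics Subject Classification:** *90C25, 65F08, 60B20*

## 1 Introduction

The linearized Bregman algorithm (LBreg) [18] computes sparse solutions of linear systems. Its speed can be improved by momentum [5, 19] and by preconditioning [2, 17]. This paper asks how much the two techniques can achieve together.

### 1.1 The LBreg algorithm

For $A\in\mathbb R^{m\times n}$ and $\alpha>0$, the augmented $\ell_1$ model is

$$\min_x\Big\{\|x\|_1+\frac1{2\alpha}\|x\|^2:\ Ax=b\Big\}.\tag{1.1}$$

Unmarked norms are Euclidean or spectral. Put $\operatorname{shrink}_\mu(t)=\operatorname{sign}(t)(|t|-\mu)_+$, applied entrywise, and $\operatorname{shrink}=\operatorname{shrink}_1$. Gradient descent on the dual of (1.1) gives LBreg:

$$x^k=\alpha\operatorname{shrink}(A^Ty^k),\qquad y^{k+1}=y^k+h(b-Ax^k).\tag{1.2}$$

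A feasible $x$ solves (1.1) exactly when $x=\alpha\operatorname{shrink}(A^Ty)$ for some $y$. Such a $y$ is a dual solution.

### 1.2 Accelerated and preconditioned LBreg algorithms

Lai and Yin [9] found a restricted strong convexity constant $\nu_A$ for the dual. With $\omega_A=\nu_A/\|A\|^2$, the restarted Nesterov version of LBreg needs $O(\sqrt{\alpha/\omega_A}\log(1/\epsilon))$ iterations [19]. The main theorem of Sun, Zhang and Cheng [17, Theorem 3.12] states that, among all systems $Mx=d$ equivalent to $Ax=b$, those with orthonormal rows maximize $\omega_M$.

That theorem compares error bounds, for one fixed preconditioner and the step $1/(\alpha\|M\|^2)$. It does not compare actual errors. Moreover, $\nu_M$ contains the least positive singular value over all column submatrices, as does the later error bound of [15]. For Gaussian matrices of proportional dimensions, square submatrices are nearly singular. The guaranteed factors therefore tend to $1$, even after preconditioning.

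We study the actual error in the Gaussian model of Section 2.2. There the rank is about $\delta n$, and the signal has about $pn$ nonzero entries, bounded and bounded away from zero. Under the recovery condition (2.2), Theorem 3.10 shows that the optimal factor is

$$\rho=\sqrt{\frac{p(1-\delta)}{\delta(1-p)}},\tag{1.3}$$

in the following sense.

1. Orthonormal rows and scalar coefficients give every factor above $\rho$. The estimate holds from $y^0=0$, for all iterations, with constants independent of $n$.
2. Near a nondegenerate dual solution, no method that applies signal-independent matrices to past residuals has a factor below $\rho$. No symmetry, stationarity or step-size condition is imposed.
3. From $y^0=0$ the same lower bound holds if those matrices are bounded and the nonzero entries have a $C^1$ density with finite Fisher information.

Theorem 3.9 gives the exact asymptotic optimum of the local mean-square error at each fixed step, for deterministic matrices with flat row space.

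Unlike the theorem of [17], these results concern random right-hand sides. With unrestricted steps, a comparison for a single $b$ would be meaningless. Indeed, for $b\ne0$ a dual solution satisfies $b^Ty^*>0$, so $Pb=y^*$ for some positive definite $P$. Then LBreg with $h=1$ solves $P^{1/2}Ax=P^{1/2}b$ in one step.

Several earlier ideas enter the paper. Lacotte and Pilanci [8] obtained the number $\rho^2$ for sketched least squares, a quadratic problem, with one preconditioner and scalar coefficients. Our centering of two projections comes from orthogonal approximate message passing [11]. Lower bounds for learned thresholding weights, under a no-false-positive condition, appear in [10]. Item 2 uses the low-degree viewpoint on estimation; see [16]. Item 3 is in the spirit of [3, 4] and is included to complete the comparison. The moment computation in Lemma 3.8 is an instance of asymptotic freeness; see [7].

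### 1.3 Organization

Section 2 defines the competing methods and presents our algorithm. Section 3 proves its optimality. Section 4 evaluates the constants in an example, and Section 5 concludes. One lemma is proved in the Appendix.

## 2 Preconditioned LBreg Algorithms

### 2.1 A general class of preconditioning strategies

**Definition 2.1.** A *scheme* is an iteration

$$x^k=\alpha\operatorname{shrink}(A^Ty^k),\qquad y^k=y^0+\sum_{j<k}P_{kj}(b-Ax^j).\tag{2.1}$$

The matrices $P_{kj}$ may depend measurably on $A$ and on the law of the signal, but not on the signal itself. A scheme is *bounded* if $\|A^TP_{kj}A\|\le C_k$, with $C_k$ independent of $n$ and $A$. It is *orthonormal* if $P_{kj}=h_{kj}(AA^T)^\dagger$, with scalars $h_{kj}$ independent of $n$ and $A$.

Orthonormal schemes are bounded. They are the methods with scalar coefficients applied to a row-orthonormal equivalent system. LBreg, its Nesterov version, and restarts on a prescribed schedule are schemes on every equivalent system chosen independently of $b$. They are bounded when the usual step size is used.

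### 2.2 The sensing model and two measures of speed

Let $\mathcal V$ be the row space of $A$, and let $\Pi$ be the orthogonal projection onto it. Fix $\alpha>0$ and $p,\delta\in(0,1)$, and put $q=1-p$. The *Gaussian model* consists of three assumptions.

**(A1)** $A=B\Gamma$, where $\Gamma$ is an $r\times n$ standard Gaussian matrix, $r/n\to\delta$, and $B$ has full column rank. The condition number of $B$ is unrestricted.

**(A2)** $b=A\hat x$ and $\hat x_i=z_i\xi_i$. The $z_i$ are Bernoulli($p$), and the $\xi_i$ are copies of a bounded variable $\xi$ with $|\xi|\ge\alpha\tau>0$. These variables are independent of each other and of $A$.

**(A3)** With $\zeta$ standard normal,

$$\delta>\inf_{t>0}\Big\{p+pt^2\,\mathbb E(1+|\xi|/\alpha)^2+q\,\mathbb E\operatorname{shrink}_t(\zeta)^2\Big\}.\tag{2.2}$$

This is the usual Gaussian recovery condition for (1.1). As $\alpha\to\infty$ it becomes the Donoho–Tanner condition for basis pursuit. It implies $p<\delta$, and hence $\rho<1$.

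Write $S=\operatorname{supp}\hat x$ and $Z=\operatorname{diag}(z)$. The abbreviation w.h.p. means with probability tending to one as $n\to\infty$.

Call $y^*$ *nondegenerate* if $\alpha\operatorname{shrink}(A^Ty^*)=\hat x$ and $|(A^Ty^*)_i|<1$ for $i\notin S$. Such a point is fixed by every scheme, and shrinkage is affine near $A^Ty^*$. Thus, for each $k$ and all $y^0$ close enough to $y^*$, we have $x^k-\hat x=\mathcal E_k(x^0-\hat x)$, where

$$\mathcal E_0=Z,\qquad \mathcal E_k=Z-\alpha\sum_{j<k}ZA^TP_{kj}A\,\mathcal E_j.\tag{2.3}$$

In the Gaussian model a nondegenerate $y^*$ exists w.h.p. by Lemma 3.4. The columns indexed by $S$ are also independent w.h.p., so $x^0-\hat x$ can have any direction in $\mathbb R^S$. Hence $\|\mathcal E_k\|$ is exactly the worst local error ratio.

**Definition 2.2.** A scheme has *local factor* $\lambda$ if, for some constant $C$, w.h.p.

$$\|\mathcal E_k\|\le C\lambda^k\quad\text{for all }k.$$

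It has *factor $\lambda$ from zero* if, for some constant $C$, w.h.p. its iterates from $y^0=0$ satisfy

$$\|x^k-\hat x\|\le C\lambda^k\sqrt n\quad\text{for all }k.$$

### 2.3 Acceleration

Two obstacles prevent a direct use of Polyak's heavy-ball method. The dual iterates may approach a degenerate solution. Also, a small Euclidean error does not put every coordinate on the correct side of the threshold. Step 2 below addresses the first obstacle, and the periodically damped iterations of Step 3 address the second. Put

$$\psi=\tfrac12(\operatorname{shrink}_{1-\eta}+\operatorname{shrink}_{1+\eta}).$$

---

**Algorithm 1** Orthonormalized LBreg with periodically damped momentum

**Require:** $\alpha,p,\delta$, a margin $\eta\in(0,1)$, integers $k_0$ and $L>N:=\lceil2/\tau\rceil+1$.

**Step 1.** Compute an equivalent system $Vx=d$ with $VV^T=I$.

**Step 2.** From $y=0$, repeat $k_0$ times: $y\leftarrow y+\alpha^{-1}d-V\psi(V^Ty)$.

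**Step 3.** Set $y^0=y$ and $w^0=0$. For $k=0,1,\dots$, let $c_k=q$ if $(k\bmod L)<N$ and $c_k=1$ otherwise, and compute

$$\begin{aligned}
x^k&=\alpha\operatorname{shrink}(V^Ty^k),\\
y^{k+1}&=y^k+\frac{c_k}{\delta q}\big(\alpha^{-1}(d-Vx^k)+pw^k\big),\\
w^{k+1}&=(1-c_k)w^k+(1-\delta)(y^{k+1}-y^k).
\end{aligned}$$

---

When $c_{k-1}=c_k=1$, this is a heavy-ball step of size $1/(\alpha\delta q)$ with momentum $\rho^2$.

Since $\operatorname{shrink}_\mu(u)=\mu\operatorname{shrink}(u/\mu)$, the increment in Step 2 is a combination of the ordinary residuals at $y/(1\pm\eta)$, with weights $(1\pm\eta)/(2\alpha)$. We count it as two iterations. Then Algorithm 1 is an orthonormal scheme started at zero. Step 3 alone is also an orthonormal scheme.

## 3 Why Optimal?

By rescaling we take $\alpha=1$ in all proofs. Constants $C,c>0$ are independent of $n$ and may change between lines. Define

$$Q=\Pi-\delta I,\quad \Phi=Z-pI,\quad W_\ell=Q(\Phi Q)^\ell,\quad \Lambda_k(t)=1+\frac1q\sum_{\ell=1}^kt^{-2\ell}.$$

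For a matrix $M$, let $M_{TT}$ be its principal submatrix on $T$, and let $\|M\|_4^4=\sum_{i,j}M_{ij}^4$.

### 3.1 Preliminaries

We use four known facts. Parts (a)–(c) assume (A1).

**Lemma 3.1.**

(a) ([1, Theorem II and Proposition 4.1]) *Let $F$ be a norm, $x\ne0$, and $g\sim N(0,I_n)$. If $\inf_{t\ge0}\mathbb E\operatorname{dist}^2(g,t\,\partial F(x))\le r-cn$, then w.h.p. $x$ minimizes $F$ on $x+\ker A$.*

(b) ([6]) *Let $S$ be independent of $A$, with $|S|/n\to p<\delta$. W.h.p. all eigenvalues of $\Pi_{SS}$ in $(0,1)$ lie within $o(1)$ of $[\mu_-,\mu_+]$, where $\mu_\pm=(\sqrt{\delta q}\pm\sqrt{p(1-\delta)})^2$.*

(c) ([12, Chapter 5]) *If $F$ is $1$-Lipschitz in the Frobenius norm, then $\mathbb P(|F(\Pi)-\mathbb EF(\Pi)|>t)\le2e^{-cnt^2}$.*

(d) ([14, Chapter 10]) *There is $c_p>0$ such that every polynomial $F$ of degree at most $\ell$ in independent Bernoulli($p$) variables satisfies $\mathbb P(F\ge\mathbb EF)\ge c_p^{\ell}$.*

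Reference [6] treats the upper edge when $p+\delta<1$. The rest of (b) follows by replacing one or both of $\Pi,Z$ with their complements; if $p+\delta=1$, then $\mu_+=1$.

**Definition 3.2.** A sequence of matrices $A$ has *flat row space* if $\max_{i,j}|Q_{ij}|\to0$.

A diagonal matrix $D(z)$, defined and $C^1$ on $[0,1]^n$, is *tame* if both $D$ and the Jacobian $(\partial_jD_{aa})_{a,j}$ have spectral norm at most $C$. A *word of length $\ell$* is a product $D_1B_1\cdots D_\ell B_\ell$, with tame $D_i$ and deterministic $B_i$ satisfying $\|B_i\|\le C$. The empty word is $I$.

Equal-norm tight frames with $r/n\to\delta$ and coherence tending to zero have flat row space. Under (A1), flatness holds in probability by Lemma 3.1(c), since $\mathbb E\Pi=(r/n)I$.

**Lemma 3.3.** *Let $A$ be deterministic with flat row space, and fix $\ell\ge0$. Uniformly over words $X$ with a given constant $C$:*

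(a) *$\mathbb E\|W_\ell X\|_4^4=o(n)$ if $X$ has length at most $\ell$;*

(b) *$\mathbb E\operatorname{tr}(\Phi W_\ell X)=o(n)$ if $X$ has length at most $\ell+1$.*

The proof is in the Appendix.

### 3.2 Technical lemmas and main results

The first three lemmas analyze Algorithm 1 in the Gaussian model. Let $\mathcal B=\prod_i\mathcal B_i$, where

$$\mathcal B_i=\{\hat x_i+\operatorname{sign}\hat x_i\}\quad(i\in S),\qquad \mathcal B_i=[-1+\eta,1-\eta]\quad(i\notin S).$$

**Lemma 3.4.** *For a sufficiently small constant $\eta\in(0,\min\{\tau,1\})$, w.h.p. $\mathcal V\cap\mathcal B\ne\emptyset$. On this event $\hat x$ solves (1.1), a nondegenerate dual solution exists, and Step 2 ends with*

$$\operatorname{dist}(V^Ty,\mathcal B)\le C\sqrt{n/k_0}.$$

*Proof.* The box $\mathcal B$ is the subdifferential at $\hat x$ of the weighted $\ell_1$ norm with weights $1+|\hat x_i|$ on $S$ and $1-\eta$ elsewhere. By the law of large numbers,

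$$\frac1n\mathbb E_g\operatorname{dist}^2(g,t\mathcal B)\to p+pt^2\,\mathbb E(1+|\xi|)^2+q\,\mathbb E\operatorname{shrink}_{t(1-\eta)}(\zeta)^2.$$

By (2.2), this limit is below $\delta$ for suitable $t$ and small $\eta$. Lemma 3.1(a) and the optimality condition give a point $u^*\in\mathcal V\cap\mathcal B$. Any $y^*$ with $A^Ty^*=u^*$ is a nondegenerate dual solution.

Let $\Psi'=\psi$ and $F(u)=\sum_i\Psi(u_i)-\langle\hat x,u\rangle$. This function is convex with $1$-Lipschitz gradient, and its minimizers on $\mathbb R^n$ form $\mathcal B$. Step 2 is gradient descent for $F$ on $\mathcal V$. The standard estimate [13, Section 2.1.5] shows that its output $u=V^Ty$ satisfies

$$\tfrac12\|\psi(u)-\hat x\|^2\le F(u)-F(u^*)\le 2\|u^*\|^2/k_0\le Cn/k_0.$$

Outside $[-1+\eta,1-\eta]$, the slope of $\psi$ is at least $1/2$. If $i\in S$ and the segment from $u_i$ to $\mathcal B_i$ meets this interval, then $|\psi(u_i)-\hat x_i|\ge\tau$. Hence $\operatorname{dist}(u_i,\mathcal B_i)\le(2+2/\tau)|\psi(u_i)-\hat x_i|$ for every $i$. □

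The linear part of Step 3 is described by

$$G=-\frac{Q\Phi}{\delta q},\qquad G_i=(1-c_i)I+c_iG,\qquad K_{kj}=-\frac{c_j}{\delta q}G_{k-1}\cdots G_{j+1}Q\quad(k>j).$$

**Lemma 3.5.** *Let $\rho<\lambda<1$. There are $L$ and $C_1$ with the following property. For every $\gamma>0$ there is $\kappa>0$ such that w.h.p., for all $j$ and all $|T|\le\kappa n$,*

$$\sum_{k>j}\lambda^{j-k}\|K_{kj}\|\le C_1,\qquad \sum_{k>j}\lambda^{j-k}\|(K_{kj})_{TT}\|\le\gamma.\tag{3.1}$$

*Proof.* By Jordan's lemma on two projections, $\mathbb R^n$ is an orthogonal sum of irreducible subspaces of dimension one or two, invariant under $\Pi$ and $Z$.

On a two-dimensional block both projections have rank one, and $\mu=\operatorname{tr}(\Pi Z)$ is an eigenvalue of $\Pi_{SS}$ in $(0,1)$. On that block,

$$\det G=\rho^2,\qquad \operatorname{tr}G=\frac{\delta q+p(1-\delta)-\mu}{\delta q}.$$

Lemma 3.1(b) gives $|\operatorname{tr}G|\le2\rho+o(1)$. Both eigenvalues therefore have modulus at most $\rho+o(1)$.

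Almost surely $\mathcal V$ and $\mathbb R^S$ are in general position. Thus, w.h.p., the one-dimensional blocks are as follows.

- The case $(\Pi,Z)=(0,1)$ does not occur, because $|S|<r$.
- The case $(1,0)$ gives $G=\rho^2$.
- The case $(0,0)$ gives $G=-p/q$ and occurs only if $p+\delta\le1$.
- The case $(1,1)$ gives $G=-(1-\delta)/\delta$ and occurs only if $p+\delta\ge1$.

Each value that occurs has modulus at most $\rho$, since $\rho$ is the geometric mean of $p/q$ and $(1-\delta)/\delta$. Fix $\lambda_1\in(\rho,\lambda)$. Unitary triangularization of the blocks gives $\|G^\ell\|\le C\lambda_1^\ell$ for all $\ell$.

Among $\ell$ consecutive indices, at most $N(\ell/L+1)$ have $c_i\ne1$. A product of $\ell$ consecutive $G_i$ is therefore a convex combination of powers of $G$ with exponents at least $\ell(1-N/L)-N$. Choose $L$ so that $\lambda_2:=\lambda_1^{1-N/L}<\lambda$. Then $\|K_{kj}\|\le C\lambda_2^{k-j}$. This proves the first bound in (3.1), and makes the tail of the second sum uniformly small.

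Each $K_{kj}$ is a combination of $W_0,\dots,W_{k-j-1}$, with coefficients bounded in terms of $k-j$. It remains to show, for fixed $\ell$ and $\epsilon>0$, that w.h.p. $\|(W_\ell)_{TT}\|\le4\epsilon$ for all $|T|\le\kappa n$ when $\kappa$ is small.

The matrix $\mathbb E[W_\ell\mid z]$ commutes with all signed permutations preserving $S$. It therefore equals $\beta_1Z+\beta_0(I-Z)$. Lemma 3.3(a) and Jensen's inequality give $\beta_0,\beta_1\to0$ in probability.

For a unit vector $v$, the function $v^TW_\ell v$ is $C$-Lipschitz in $\Pi$. Given $z$, it deviates from its mean by more than $\epsilon$ with probability at most $2e^{-cn\epsilon^2}$. Take a $1/4$-net of the unit sphere on each set of $\lfloor\kappa n\rfloor$ coordinates. There are at most $(9e/\kappa)^{\kappa n}$ points in all, so a union bound applies for small $\kappa$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. This proves the claim. □

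**Lemma 3.6.** *Let $\lambda$ and $L$ be as in Lemma 3.5. There are $\epsilon_0,C>0$ such that w.h.p. the following holds. Whenever $\Delta:=\operatorname{dist}(V^Ty^0,\mathcal B)\le\epsilon_0\sqrt n$, Step 3 satisfies*

$$\|x^k-\hat x\|\le C\lambda^k\Delta\quad\text{for all }k.$$

*Moreover, Step 3 has local factor $\lambda$.*

*Proof.* Put $u^k=V^Ty^k$, $\varepsilon^k=x^k-\hat x$ and $\Delta_i=\operatorname{dist}(u_i^0,\mathcal B_i)$. Define $e^0=0$ and

$$v^k=\frac{c_k}{\delta q}(pe^k-\varepsilon^k),\qquad e^{k+1}=(1-c_k)e^k+Qv^k,\qquad R^k=\varepsilon^k-Ze^k.$$

Since $VQ=(1-\delta)V$, induction gives $w^k=Ve^k$ and $u^{k+1}-u^k=\Pi v^k$. Let $a_k=c_k/q-1\in\{0,p/q\}$. Substituting $\Pi=Q+\delta I$ and $\varepsilon^k-pe^k=\Phi e^k+R^k$, respectively, gives

$$u^{k+1}=u^k-(1+a_k)\varepsilon^k+e^{k+1}+a_ke^k,\tag{3.2}$$

$$e^k=\sum_{j<k}K_{kj}R^j.\tag{3.3}$$

*A bound for every coordinate.* Without its last two terms, (3.2) applies the scalar maps

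$$t\mapsto t-(1+a_k)(\operatorname{shrink}(t)-\hat x_i).$$

These maps are uniformly Lipschitz and fix every point of $I_i=\{t:\operatorname{shrink}(t)=\hat x_i\}$. When $a_k=0$, the map is $t\mapsto\operatorname{clip}(t)+\hat x_i$, where clip is the projection onto $[-1,1]$.

Any $N$ consecutive steps with $a_k=0$ take every $t$ into $I_i$. If $\hat x_i=0$, one step suffices. If $\hat x_i\ge\tau$, the clipped value increases by at least $\tau$ per step until it reaches $1$, and the next step gives $1+\hat x_i$. The negative case is symmetric.

For $k\ge N$, compare (3.2) with the unperturbed orbit starting at the last complete block of $N$ damped steps. That block starts fewer than $2L$ steps before $k$. For $k<N$, compare with the constant orbit at the point of $\mathcal B_i\subset I_i$ nearest to $u_i^0$. In both cases,

$$|R_i^k|\le C\Big(\Delta_i\mathbf 1_{k<N}+\sum_{j=(k-2L)_+}^k|e_i^j|\Big).$$

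For a horizon $J$ and a sequence of vectors $f^k$, write $[f]=\sum_{k=0}^J\lambda^{-k}\|f^k\|$. We obtain a constant $C_2$, independent of $J$, such that for every index set $T$,

$$[R_T]\le C_2(\Delta+[e_T]).\tag{3.4}$$

Apply Lemma 3.5 with $\gamma=1/(2C_2)$.

*Coordinates that stay near the box.* Let

$$T=T_J=\{i:\operatorname{dist}(u_i^k,\mathcal B_i)>\eta\text{ for some }k\le J\}.$$

If $i\notin S\cup T$, then $R_i^k=0$ for $k\le J$. If $i\in S\setminus T$, shrinkage has slope one along the orbit up to time $J$. Then (3.2) gives $R_i^{k+1}=-a_kR_i^k$ for $k<J$. Since $a_0=0$, we conclude that $[R_{T^c}]\le\|\varepsilon^0\|\le\Delta$.

*Induction on the horizon.* Suppose that $|T_J|\le\kappa n$. By (3.1) and (3.3),

$$[e_T]\le\gamma[R_T]+C_1\Delta.$$

Together with (3.4), this gives $[R]\le C\Delta$. Consequently $[e]$, $[\varepsilon]$ and $[v]$ are at most $C\Delta$, with $C$ independent of $J$. Each $i\in T_{J+1}$ satisfies $\Delta_i+\sum_{k\le J}|u_i^{k+1}-u_i^k|>\eta$. Therefore

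$$\eta\sqrt{|T_{J+1}|}\le\Delta+\sum_{k\le J}\|v^k\|\le C_3\Delta,$$

with $C_3\ge1$. Also $\eta\sqrt{|T_0|}\le\Delta$. With $\epsilon_0=\eta\sqrt\kappa/C_3$, induction gives $|T_J|\le\kappa n$ and $[\varepsilon]\le C\Delta$ for every $J$. This is the first assertion.

Near a nondegenerate solution every coordinate stays in its affine region, so the computation above gives $R^k=0$ for $k\ge1$. Hence $\mathcal E_k=ZK_{k0}Z$ for $k\ge1$, and (3.1) gives the second assertion. □

We turn to lower bounds. The next lemma is nonasymptotic and places no restriction on the matrices $P_{kj}$.

**Lemma 3.7.** *Let $A$ be deterministic and $k\ge1$. Suppose that $\|\Pi_{TT}\|\le\delta'$ for all $|T|\le k$, where $0<\delta'<1$. Put $\rho'=\sqrt{p(1-\delta')/(\delta'q)}$. Then every scheme satisfies*

$$\mathbb E\|\mathcal E_k\|_F^2\ge\frac{pn}{\Lambda_k(\rho')},\qquad \mathbb P\big(\|\mathcal E_k\|^2\ge1/\Lambda_k(\rho')\big)\ge p\,c_p^{2k}.$$

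*Proof.* Induction in (2.3) shows that $\mathcal E_k=Z-ZX_k(z)\Pi Z$, where $X_k$ is a matrix polynomial of degree less than $k$. Condition on $z_i=1$. The squared norm of row $i$ of $\mathcal E_k$ is then

$$F=(1-w_i)^2+\sum_{j\ne i}z_jw_j^2,$$

where $w$ is a $\mathcal V$-valued polynomial of degree less than $k$ in the remaining variables. Expand it in the orthonormal product basis:

$$w=\sum_{T\not\ni i,\ |T|<k}w^T\prod_{j\in T}\frac{z_j-p}{\sqrt{pq}},\qquad w^T\in\mathcal V.$$

Here the superscript $T$ is an index set, and $w^T=0$ for $|T|\ge k$. Setting $z_j=1$ in the $j$th term of $F$ and applying Parseval's identity gives

$$\mathbb EF\ge(1-w_i^\emptyset)^2+\sum_{\ell<k}\gamma_\ell^2,\qquad \gamma_\ell^2=\sum_{|T|=\ell}\ \sum_{j\notin T\cup\{i\}}\big(\sqrt p\,w_j^T+\sqrt q\,w_j^{T\cup\{j\}}\big)^2.$$

Put $t_0=|w_i^\emptyset|$, and $t_\ell=(\sum_{|T|=\ell}\sum_{j\in T}(w_j^T)^2)^{1/2}$ for $\ell\ge1$. Then $t_k=0$.

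For $|T|<k$, at most a fraction $\delta'$ of the squared norm of $w^T$ lies on $T\cup\{i\}$. Thus, for $\ell<k$,

$$\sum_{|T|=\ell}\ \sum_{j\notin T\cup\{i\}}(w_j^T)^2\ge\frac{1-\delta'}{\delta'}\,t_\ell^2.$$

The triangle inequality now gives $\gamma_\ell\ge\sqrt q\,(\rho't_\ell-t_{\ell+1})$. Telescoping and using the Cauchy–Schwarz inequality,

$$1\le|1-w_i^\emptyset|+t_0\le|1-w_i^\emptyset|+\frac1{\sqrt q}\sum_{\ell<k}(\rho')^{-\ell-1}\gamma_\ell\le\sqrt{\Lambda_k(\rho')\,\mathbb EF}.$$

Summing over the rows proves the first assertion. The second follows from Lemma 3.1(d), since $\deg F\le2k$ and $\|\mathcal E_k\|^2\ge F$. □

**Lemma 3.8.** *Put $\theta=p(1-\delta)$ and $Y_k=Z+\sum_{\ell=1}^k(-\theta)^{-\ell}ZW_{\ell-1}Z$, for $k\ge1$.*

(a) *On $\mathbb R^S$, $Y_k$ is a polynomial in $\Pi_{SS}$ of degree at most $k$, with constant term $\Lambda_k(\rho)$ and coefficients depending only on $k,p,\delta$.*

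(b) *$\Pi Y_k=(-\theta)^{-k}\,\Pi\Phi W_{k-1}Z$.*

(c) *If $A$ is deterministic with flat row space, then $n^{-1}\mathbb E\operatorname{tr}Y_k\to p$ and $n^{-1}\mathbb E\|Y_k\|_F^2\to p\Lambda_k(\rho)$.*

*Proof.* (a) A product of the projections that begins and ends with $Z$ acts on $\mathbb R^S$ as a power of $\Pi_{SS}$. The constant term is found by substituting $\Pi=0$ and $Z=1$.

(b) Since $\Pi Q=(1-\delta)\Pi$, we have $\Pi ZW_{\ell-1}=\Pi(\Phi Q)^\ell+\theta\,\Pi(\Phi Q)^{\ell-1}$. The sum telescopes.

(c) We use the identities

$$Q^2=(1-2\delta)Q+\delta(1-\delta)I,\qquad \Phi^2=(q-p)\Phi+pqI.\tag{3.5}$$

Every nonempty alternating product of $Q$ and $\Phi$ has expected trace $o(n)$. For a single factor this is immediate, and for even length it is Lemma 3.3(b). For odd length it follows by induction, on merging the two end factors cyclically with (3.5).

Consider the inner product $n^{-1}\mathbb E\operatorname{tr}(U^TU')$. Repeated use of (3.5) at the junction of $U^T$ and $U'$ shows that distinct alternating products are asymptotically orthogonal. It also shows that each $Q$ contributes a factor $\delta(1-\delta)$, and each $\Phi$ a factor $pq$, to the limiting squared norm.

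Substitute $Z=pI+\Phi$ in $Y_k$. The $\ell$th term consists of alternating products with exactly $\ell$ factors $Q$. The terms are therefore asymptotically orthogonal, and only $Z$ contributes to the limiting trace. The squared norm of $Z$ is $p$, and that of the $\ell$th term tends to

$$\theta^{-2\ell}p^2\big(\delta(1-\delta)\big)^\ell(pq)^{\ell-1}=\frac pq\,\rho^{-2\ell}.\qquad\square$$

We can now state the main results.

**Theorem 3.9.** *Let $A$ be deterministic with flat row space, and let the $z_i$ be independent Bernoulli($p$). For every fixed $k\ge1$,*

$$\lim_{n\to\infty}\ \inf_{\text{all schemes}}\frac{\mathbb E\|\mathcal E_k\|_F^2}{\mathbb E\|\mathcal E_0\|_F^2}=\Big(1+\frac1{1-p}\sum_{\ell=1}^k\rho^{-2\ell}\Big)^{-1},$$

*and an orthonormal scheme attains this limit.*

*Proof.* We have $\mathbb E\|\mathcal E_0\|_F^2=pn$. Lemma 3.7, with $\delta'=\delta+k\max_{i,j}|Q_{ij}|$, gives the lower bound.

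For attainment, take $k-1$ plain orthonormalized steps of size one. Then $\mathcal E_j=(I-\Pi_{SS})^j$ on $\mathbb R^S$ for $j<k$. By (2.3), the scalars $h_{kj}$ can make $\mathcal E_k$ any polynomial in $\Pi_{SS}$ of degree at most $k$ with constant term one. Choose $\mathcal E_k=Y_k/\Lambda_k(\rho)$ and apply Lemma 3.8. □

**Theorem 3.10.** *Assume (A1)–(A3), and let $\rho$ be given by (1.3).*

(i) *For every $\lambda\in(\rho,1)$, there are parameters $\eta,k_0,L$, independent of $n$, for which Algorithm 1 has factor $\lambda$ from zero and its Step 3 has local factor $\lambda$.*

(ii) *No scheme has local factor $\lambda<\rho$.*

(iii) *Suppose also that $\xi$ has a density $f\in C^1(\mathbb R)$ with $\mathcal I=\int_{f>0}(f')^2/f<\infty$. Then no bounded scheme has factor $\lambda<\rho$ from zero.*

*Proof.* (i) Choose $\eta$ by Lemma 3.4 and $L$ by Lemma 3.5. Choose $k_0$ so that Step 2 ends within $\epsilon_0\sqrt n$ of $\mathcal B$, and apply Lemma 3.6. The first $2k_0$ iterates have error $O(\sqrt n)$, so they affect only the constant.

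(ii) Choose $\delta'\in(\delta,1)$ with $\lambda<\rho'<\rho$. Since $\Lambda_k(\rho')=O((\rho')^{-2k})$, for any proposed constant $C$ there is a fixed $k$ with $C^2\lambda^{2k}<1/\Lambda_k(\rho')$. By flatness, $A$ satisfies the hypothesis of Lemma 3.7 w.h.p. Conditioning on $A$, we find that $\|\mathcal E_k\|>C\lambda^k$ with probability at least $p\,c_p^{2k}-o(1)$. This probability does not tend to zero.

(iii) Fix $k\ge1$ and condition on $A$. Since flatness holds in probability, we may treat $A$ as deterministic with flat row space. We claim that

$$\liminf_{n\to\infty}\frac1n\mathbb E\|x^k-\hat x\|^2\ge\frac p{\mathcal I\Lambda_k(\rho)}.\tag{3.6}$$

Mollifying shrink at scale $\epsilon$ changes $x^k$ by $O(\epsilon\sqrt n)$. It suffices to prove (3.6) with shrink replaced by a smooth function $\varphi$ having bounded first and second derivatives.

By the chain rule, $\partial x^k/\partial\xi=\mathcal J_k\Pi Z$, where $\mathcal J_0=0$ and

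$$\mathcal J_k=\operatorname{diag}\big(\varphi'(A^Ty^k)\big)\sum_{j<k}A^TP_{kj}A\,(I-\mathcal J_j).$$

For fixed $\xi_1,\dots,\xi_n$, the diagonal factors are tame functions of $z$, with uniform constants. Thus $Z\mathcal J_k\Pi$ is a sum of boundedly many words of length at most $k$.

Let $\sigma_j=-f'(\xi_j)/f(\xi_j)$. These variables are independent, with mean zero and variance $\mathcal I$. Integration by parts in the $\xi_j$, followed by Lemmas 3.8 and 3.3(b), gives

$$\mathbb E\langle\hat x-x^k,Y_k\sigma\rangle=\mathbb E\operatorname{tr}Y_k-(-\theta)^{-k}\,\mathbb E\operatorname{tr}(\Phi W_{k-1}Z\mathcal J_k\Pi)=pn+o(n).$$

Also $\mathbb E\|Y_k\sigma\|^2=\mathcal I\,p\Lambda_k(\rho)\,n+o(n)$. The Cauchy–Schwarz inequality proves (3.6), as in the van Trees inequality.

A bounded scheme always has $\|x^k-\hat x\|=O(\sqrt n)$ for fixed $k$. If it had factor $\lambda$ from zero, the unconditional mean-square error would therefore be at most $(C^2\lambda^{2k}+o(1))n$. For $\lambda<\rho$ and large $k$, this contradicts (3.6). □

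## 4 A Numerical Example

One test in [17] uses a matrix of the form (A1) with $n=2400$ and $r=1000$, and a signal with $150$ nonzero entries. The corresponding proportions are $\delta=5/12$ and $p=1/16$. If $|\xi|\le\alpha/10$, the choice $t=1.2$ makes the expression in (2.2) less than $0.27$, so (A3) holds. Then

$$\rho=\sqrt{7/75}\approx0.306.$$

The undamped step of Algorithm 1 is $2.56/\alpha$, compared with $1/\alpha$ in [17]. These figures evaluate the asymptotic formulas and are not simulation results. The amplitudes in [17] are Gaussian, whereas (A2) requires them to be bounded and bounded away from zero.

## 5 Conclusion

In the Gaussian model, orthonormal schemes come arbitrarily close to the best actual convergence factor, which is (1.3). Locally, the comparison covers all signal-independent matrix preconditioners. From zero, it covers all bounded ones when the amplitudes have a regular density.

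Algorithm 1 uses $p$ and a lower bound on the nonzero amplitudes, and we have not optimized $k_0$, $L$ or the prefactor. The lower bounds do not address preconditioners or step sizes computed from $b$.

## Appendix

*Proof of Lemma 3.3.* We repeatedly use $\|M\|_4^4\le\|M\|^2\|M\|_F^2\le n\|M\|^4$.

Write $z_j=\mathbf 1_{t_j\le p}$, with independent uniform $t_j\in[0,1]$. Let $\beta:[0,1]\to[0,1]$ be smooth, have mean $p$, and lie within $\epsilon$ of this indicator in $L^2$. Replacing each $z_j$ by $\beta(t_j)$ changes any product in the lemma by a matrix of bounded norm and expected squared Frobenius norm at most $C\epsilon^2n$. Here $C$ is independent of $\epsilon$.

It therefore suffices to prove both assertions for fixed $\beta$. All diagonal factors, including $\Phi$, are then tame functions of $t$. Write $\partial_j=\partial/\partial t_j$ and $\vartheta(s)=\int_s^1(\beta-p)$. Since $\vartheta(0)=\vartheta(1)=0$, every $C^1$ function $F$ satisfies

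$$\mathbb E[\Phi_{jj}F]=\mathbb E[\vartheta(t_j)\,\partial_jF],\qquad|\vartheta|\le1.\tag{A.1}$$

Suppose that (a) holds for all indices up to $\ell$. Let $X$ have length at most $\ell+1$, and let $H$ be any random matrix with $\|H\|\le C$. We claim that

$$\mathbb E\sum_j\big|\big(\partial_j(W_\ell X)\,H\big)_{jj}\big|=o(n).\tag{A.2}$$

The product rule gives one term for each factorization $W_\ell X=X'DX''$ at a diagonal factor $D$. The prefix $X'$ is either $W_{\ell'}$ with $\ell'<\ell$, or $W_\ell$ times a word of length at most $\ell$. Hence $\mathbb E\|X'\|_4^4=o(n)$. By Hölder's inequality, the corresponding term is at most

$$\sum_{j,a}|X'_{ja}|\,|\partial_jD_{aa}|\,|(X''H)_{aj}|\le\|X'\|_4\cdot C\sqrt n\cdot Cn^{1/4}.$$

This proves (A.2). Taking $H=I$ and using (A.1) gives (b) at index $\ell$.

It remains to prove (a) by induction. Put $\mu=\max_{i,j}|Q_{ij}|$. At index zero, $\|Q\|_4^4\le\mu^2n=o(n)$. For the inductive step, let $X$ have length at most $\ell+1$, and put

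$$M=W_\ell X,\qquad U=W_{\ell+1}X=Q\Phi M,\qquad \Theta_{ia}=U_{ia}^3.$$

The spectral norm is submultiplicative for entrywise products, so $\|\Theta\|\le C$. We have $\|U\|_4^4=\operatorname{tr}(\Phi M\Theta^TQ)$. Apply (A.1) to this trace. The terms in which $M$ is differentiated contribute $o(n)$ by (A.2). The remaining terms are bounded by the expectation of

$$3\sum_{i,a,j}|M_{ja}|\,U_{ia}^2\,|\partial_jU_{ia}|\,|Q_{ij}|\le C\mu\sum_{i,a}U_{ia}^2\,\|\nabla U_{ia}\|.\tag{A.3}$$

Each factorization $U=U'DU''$ contributes to $\nabla U_{ia}$ the transposed Jacobian of $D$ applied to the vector $(U'_{ic}U''_{ca})_c$. That vector has bounded norm, so $\|\nabla U_{ia}\|\le C$. Hence (A.3) is at most $C\mu n=o(n)$, which completes the induction. □
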